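\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\TA}{\mathcal{T}_A}
\newcommand{\Tmat}{\mathcal{T}_{\mathrm{mat}}}
\newcommand{\brk}{\underline{\mathrm{R}}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{Inverting the Leverage Score Gradient in Few Iterations:\\ A Deterministic Method and a Matching Lower Bound}
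\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{titlepage}
\maketitle
\begin{abstract}
Leverage score gradient inversion asks for the minimizer $x^*$ of $0.5\|g(x)-c\|_2^2+0.5\|\diag(w)Ax\|_2^2$, where $A\in\R^{n\times d}$ and $g$ is the gradient of a loss on leverage scores. Li, Song, Xu and Yin state that, from a warm start at distance $r_0$, a randomized method reaches error $\epsilon$ in $\log(r_0/\epsilon)$ iterations, each of cost $(\nnz(A)+d^\omega)\poly(\log n)$.

We give a deterministic method that needs $\lceil\log(r_0/\epsilon)/\log k\rceil$ iterations, for any $k\ge2$. An iteration costs as much as one computation of leverage scores, plus $\poly(\kappa k)d^\omega$, where $\kappa$ is a condition parameter. For tall matrices with boundedly many nonzeros per row, it reduces the error by any polynomial factor in $O(1)$ iterations and $O(\nnz(A))$ total time. When the regularizer is strong, it finds the global minimizer without a warm start.

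We also prove that halving the error costs at least a constant times the border rank of a rectangular matrix product, even with randomization and $\kappa\le3$. Hence, for bounded $\kappa$, our iteration has the optimal exponent on dense matrices of every polynomial shape. The iteration cost stated earlier would imply $\omega=2$, so in view of the recent result $\omega=9/4$ it cannot hold for general matrices.
\end{abstract}
\thispagestyle{empty}
\end{titlepage}

\tableofcontents
\newpage

\section{Introduction}

The leverage score of a row measures how much a least squares fit depends on that row. These scores serve as sampling probabilities in randomized linear algebra \cite{cw13,clm15}, and they make up the gradient of the volumetric barrier in convex optimization \cite{v96}.

\begin{definition}[Leverage score]
Let $B\in\R^{n\times d}$ have rank $d$ and rows $B_1^\top,\dots,B_n^\top$. Its $i$-th leverage score is $B_i^\top(B^\top B)^{-1}B_i$. The scores lie in $[0,1]$ and sum to $d$.
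\end{definition}

Li, Song, Wang, Yin and Yu \cite{lsw24} asked how to recover a parameter vector from the scores that it induces.

\begin{definition}[Leverage score inversion problem \cite{lsw24}]
Let $A\in\R^{n\times d}$ have rank $d$ and no zero row, let $b\in\R^n$, and let $t\in[-1,1]^n$ be a target. When $Ax-b$ has no zero entry, put $A_x:=\diag(Ax-b)^{-1}A$ and let $\sigma(x)$ be the vector of leverage scores of $A_x$. The problem is to minimize
\begin{align*}
L_b(x):=0.5\|\sigma(x)-t\|_2^2 .
\end{align*}
\end{definition}

Motivated by the leakage of private data through gradients, Li, Song, Xu and Yin \cite{lsxy24} considered an observer who sees only the gradient of this loss.

\begin{definition}[Leverage score gradient inversion problem \cite{lsxy24}]
Let $g:=\nabla L_b$, $c\in\R^d$ and $w\in\R^n$. Put $Q:=A^\top\diag(w)^2A$ and $L_c(x):=0.5\|g(x)-c\|_2^2$. The problem is to minimize
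\begin{align*}
L(x):=L_c(x)+0.5\,x^\top Qx .
\end{align*}
\end{definition}

We use the squared loss $L_b$ from the appendix of \cite{lsxy24}, where $t=b$ and $\|b\|_2\le1$. All our results cover that choice. The next definition collects the hypotheses of \cite[Definitions 8.1 and 8.2]{lsxy24} and the bound on $\|A_x\|$ assumed in their Hessian estimates. Since $L$ is undefined on $n$ hyperplanes, we impose them only on a ball.

\begin{definition}[Warm start]\label{def:warm}
Let $\nabla L(x^*)=0$, $r_0:=\|x_0-x^*\|_2$, $l,M>0$ and $R\ge1$. Suppose that on the ball of radius $r_0$ around $x^*$ the loss $L$ is defined, $\nabla^2L$ is $M$-Lipschitz and $\|A_x\|\le R$. We call $x_0$ a warm start if $\nabla^2L(x^*)\succeq lI$ and $Mr_0\le0.1l$. Its condition parameter is
\begin{align*}
\kappa:=2+2Rr_0+R^3(R+\|g(x_0)-c\|_2)/l .
\end{align*}
\end{definition}

The main theorem of \cite{lsxy24} (Theorem 9.1 there) states that, from a warm start and with probability $1-\delta$, error $\epsilon$ is reached in $\log(r_0/\epsilon)$ iterations, each of cost
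\begin{align}\label{eq:claimed}
O((\nnz(A)+d^\omega)\poly(\log(n/\delta))).
\end{align}
Here $\omega$ is the exponent of matrix multiplication. We know of no later bound for this problem. We express our bounds through the standard cost of computing the scores once,
\begin{align*}
\TA:=d^\omega+\min\Big\{\sum_{i=1}^n\nnz(A_{i,*})^2,\ \Tmat(d,n,d)+\Tmat(n,d,d)\Big\}.
\end{align*}

\begin{theorem}[Informal version of our main result (Theorem~\ref{thm:main})]\label{thm:main_informal}
For every $k\ge2$ there is a deterministic algorithm which, from a warm start, finds $\wt x$ with $\|\wt x-x^*\|_2\le\epsilon$ in
\begin{align*}
T=\lceil\log(r_0/\epsilon)/\log k\rceil
\end{align*}
iterations, each of cost $O(\TA+\kappa^{O(1)}k^6d^\omega)$.

If $w_i^2b_i^2\ge C(\|A_0\|+\|g(0)-c\|_2)^2$ for all $i$, where $C$ is an absolute constant, then no warm start is needed. Started at the origin with $\kappa=2$, the algorithm converges to the unique global minimizer, and every iteration divides the error in the norm of $Q$ by $k$.
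\end{theorem}

For example, suppose that each row of $A$ has $O(1)$ nonzeros, so that $\TA=O(\nnz(A)+d^\omega)$. Let $n\ge d^{\omega+0.01}$ and $\kappa=n^{o(1)}$. Then we can take $k=n^{\Omega(1)}$, and we reach $\epsilon=r_0/\poly(n)$ in $O(1)$ iterations and $O(\nnz(A))$ total time. The bound stated in \cite{lsxy24} is $\Theta(\log n)$ randomized iterations, each of cost $\nnz(A)\poly(\log(n/\delta))$.

For dense tall matrices, $\TA$ can exceed \eqref{eq:claimed}. However, the proof of \eqref{eq:claimed} applies a sampling lemma for diagonal matrices to a dense $n\times n$ matrix, and it does not count the cost of the gradient. Our second result shows that these gaps cannot be repaired.

\begin{theorem}[Informal version of Theorem~\ref{thm:lower}]\label{thm:lower_informal}
Let $a\ge1$. On dense inputs with $n=\Theta(d^a)$, every randomized algorithm that halves the error of a warm start needs $\Omega(d^{\omega(1,a,1)})$ arithmetic operations and comparisons, even if $\kappa\le3$. In particular, an iteration of cost \eqref{eq:claimed} would imply $\omega=2$.
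\end{theorem}

On these inputs $\TA\le d^{\omega(1,a,1)+o(1)}$, so the two theorems determine the exponent of one iteration. Two recent preprints show that $\omega=9/4$ \cite{o26a,o26b}. Given that result, \eqref{eq:claimed} is false, and it stays false with $d^{2.99}$ in place of $d^\omega$. At $n=d^{5/4}$, for instance, \eqref{eq:claimed} has exponent $2.25$. Our lower bound has exponent at least $2.4375$, and our algorithm has exponent at most $2.45$ by \cite{u26}. Input-sparsity time remains possible for every matrix if the additive term may depend polynomially on $1/\epsilon$ (Theorem~\ref{thm:sampled}).

The algorithm rests on one observation. Freeze every row whose score is at most $\tau$, and summarize these rows by two $d\times d$ matrices. At most $d/\tau$ rows remain. The Hessian of the resulting model differs from that of $L$ by a relative error of $\kappa^{O(1)}\sqrt\tau$ throughout the region visited by the algorithm. One exact gradient, followed by work on the small model, therefore reduces the error by this factor.

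Our bounds count exact arithmetic operations, as do those of \cite{lsxy24}. Unlike \eqref{eq:claimed}, our additive term depends on $\kappa$, and we do not know whether this is necessary. Our condition for starting at the origin plays the role of the lower bound on $w$ in \cite[Lemma 6.1]{lsxy24}, but it is not implied by that bound.

\paragraph{Roadmap.}
Section~\ref{sec:related} discusses related work, and Section~\ref{sec:prelim} lists the tools we cite. Section~\ref{sec:gradient} expands the scores and computes the gradient. Section~\ref{sec:hessian} defines the model and computes its Hessian, and Section~\ref{sec:accurate} bounds the error of that Hessian. Section~\ref{sec:pd} treats positive definiteness and the starting point. Section~\ref{sec:newton} analyzes one Newton step. Section~\ref{sec:main} proves the main result, Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:conclusion} concludes.

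\paragraph{Notation.}
We write $\circ$ for the entrywise product, $\|\cdot\|$ for the spectral norm and $\|\cdot\|_F$ for the Frobenius norm. We put $\|h\|_G:=(h^\top Gh)^{1/2}$. For complex vectors, $\langle x,y\rangle:=\sum_ix_iy_i$ is bilinear, while $\|x\|_2$ is the usual norm. The number of nonzero entries of $A$ is $\nnz(A)$. The cost of multiplying an $n_1\times n_2$ by an $n_2\times n_3$ matrix is $\Tmat(n_1,n_2,n_3)$, and $\omega(1,a,1)$ is the exponent of $\Tmat(d,\lceil d^a\rceil,d)$. In upper bounds we follow the custom of letting $\omega\le3$ stand for any fixed number above the true exponent.

\section{Related Work}\label{sec:related}

\paragraph{Leverage score.}
Constant-factor estimates of all scores take nearly input-sparsity time \cite{cw13,clm15}. Musco, Netrapalli, Sidford, Ubaru and Woodruff \cite{mns18} reduce triangle detection to estimating the scores accurately. Recent high-precision algorithms for Lewis weights use a score computation as their unit of cost \cite{gsz26}. Keeping the rows with the largest scores is the deterministic sampling rule of \cite{pkb14}. Lee, Sidford and Wong \cite{lsw15} exploit the fact that changes in the scores can be estimated more accurately than the scores. The first inequality of Fact~\ref{fac:gamma} is standard in the analysis of Vaidya's barrier \cite{v96}.

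\paragraph{Second order method.}
The method of \cite{lsxy24} is a subsampled Newton method in the sense of \cite{xyr16}. Our outer loop corrects a cheap model with one exact gradient. This is the defect correction principle \cite{s78}, which also underlies the distributed method of Shamir, Srebro and Zhang \cite{ssz14}. The closest iteration count is due to Derezi\'nski \cite{d22}, who obtains $O(\log(1/\epsilon)/\log n)$ passes for large convex finite sums with a randomized method. Our loss is not a sum of functions of single rows, because the rows interact through a matrix inverse. What is new here is the deterministic model and its error bound.

\paragraph{Algebraic complexity.}
Lickteig and B\"urgisser showed that deciding membership in the graph of a polynomial is nearly as hard as approximately computing it; see \cite{b04} and the references there. They perturb a test and apply Newton iteration. We adapt that idea to a promise problem in which the accuracy is part of the input. We combine it with the passage from programs to tensor rank of \cite{s73,bs83}.

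\section{Preliminary}\label{sec:prelim}

A \emph{program} is a straight-line program over $+,-,\times,\div,\sqrt{\cdot}$ with real constants. We evaluate programs only at points where all their operations are analytic.

\begin{fact}[\cite{bs83,s69}]\label{fac:ad}
If a program of length $S$ computes a scalar function, then a program of length $O(S)$ computes its gradient. The same holds for a directional derivative of a vector-valued function. One program of length $O(d^\omega)$ inverts all positive definite $d\times d$ matrices.
\end{fact}

\begin{fact}[\cite{clm15,t12}]\label{fac:sample}
Let $\zeta,\delta\in(0,0.1)$. Each of the following holds with probability $1-\delta$.
\begin{itemize}
\item Part 1. Let $B\in\R^{n\times d}$ have scores $\sigma_i$. In time $(n+\nnz(B)+d^\omega)\poly(\log(n/\delta))$ one can find $\wh\sigma_i\in[\sigma_i,2\sigma_i]$ for all $i$.
\item Part 2. For $B$ of any rank, in time $(n+\nnz(B)+\zeta^{-2}d^\omega)\poly(\log(n/\delta))$ one can find a matrix between $(1-\zeta)B^\top B$ and $(1+\zeta)B^\top B$.
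\item Part 3. Let $X$ be a random symmetric $d\times d$ matrix with $\|X\|\le\rho$ and $\|\mathbb{E}X^2\|\le\rho$. The mean of $O(\rho\zeta^{-2}\log(d/\delta))$ independent copies is within $\zeta$ of $\mathbb{E}X$ in spectral norm.
\end{itemize}
\end{fact}

The border rank $\brk$ of a trilinear form is the least $r$ such that the form is a limit of complex forms of rank at most $r$. We write $\langle d_0,n_0,d_0\rangle$ for the form $\tr[X^\top YZ]$, where $X,Y$ are $n_0\times d_0$ and $Z$ is $d_0\times d_0$.

\begin{fact}[\cite{b80,lr83,bcs97}]\label{fac:border}
The forms of border rank at most $r$ are the common zeros of a set of polynomials. Restriction to subspaces does not increase border rank. The exponent $\omega(1,a,1)$ is the same over $\R$ and $\CC$ and is invariant under permuting the three dimensions. For $a\ge1$,
\begin{align*}
\brk(\langle d_0,\lceil d_0^a\rceil,d_0\rangle)\ge d_0^{\,\omega(1,a,1)}
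\qquad\text{and}\qquad
\omega(1,a,1)\ge(a+2)\omega/3 .
\end{align*}
\end{fact}

We now fix the local coordinates used in Sections~\ref{sec:gradient} to \ref{sec:main}.

\begin{definition}[Base point]\label{def:base}
Fix $x_0$ in the domain of $L$, $\kappa\ge2$ and $\tau\in(0,1]$.
\begin{itemize}
\item Let $B:=A_{x_0}$ and $U:=B(B^\top B)^{-1/2}$, with rows $B_i^\top$ and $U_i^\top$. Let $\sigma^0:=\sigma(x_0)$ and $p:=\sigma^0-t$. Thus $\sigma^0_i=\|U_i\|_2^2$ and $\|p\|_\infty\le2$.
\item Let $\Theta(x):=\|A_x\|(\|A_x\|+\|g(x)-c\|_2)$ and $\Theta:=\Theta(x_0)$.
\item To a point $x$ we associate $u:=B(x-x_0)$. Then $A_x=\diag(1+u)^{-1}B$.
\item Let $\Omega:=\{u\in\R^n:\|u\|_2\le\kappa,\ \min_i(1+u_i)\ge1/\kappa\}$. A vector in $\CC^n$ is \emph{admissible} if it is within Euclidean distance $1/(4\kappa)$ of $\Omega$.
\item Let $\cD:=\{x\in\R^d:u\in\Omega\}$ and $\cD_\rho:=\{x+h:x\in\cD,\ h\in\CC^d,\ \|Bh\|_2\le\rho/\kappa\}$.
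\item Let $\cH$ be a set of rows that contains every $i$ with $\sigma^0_i>\tau$. Let $\Pi$ be the coordinate projection onto $\cH$, and let $\Pi^\perp:=I-\Pi$.
\item We write $\alpha\lesssim\beta$ if $\alpha\le\kappa^C\beta$ for an absolute constant $C$.
\end{itemize}
\end{definition}

Points of $\cD_{1/4}$ give admissible vectors. If $u$ is admissible, so is $\Pi u$, and $\|u\|_2\lesssim1$.

\begin{fact}\label{fac:cauchy}
Let $f$ be holomorphic near $\cD_\rho$, with $|f|\le\mu$ on $\cD_\rho$.
\begin{itemize}
\item Part 1. If $\rho=1/4$, then $\|\nabla f(x)\|_2\lesssim\mu\|B\|$ for $x\in\cD_{1/8}$.
\item Part 2. If $\rho=1/8$, then $|\langle\nabla f(x),h\rangle|\lesssim\mu\|Bh\|_2$ and $|h^\top\nabla^2f(x)h|\lesssim\mu\|Bh\|_2^2$ for $x\in\cD$ and all $h$.
\end{itemize}
\end{fact}
\begin{proof}
Apply Cauchy's estimates to $\zeta\mapsto f(x+\zeta h)$ on the disc of radius $1/(8\kappa\|Bh\|_2)$. For Part 1, maximize over complex unit vectors $h$.
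\end{proof}

\begin{fact}\label{fac:gamma}
For $y\in\CC^n$ and $X\in\CC^{d\times d}$, let $\Gamma(y):=U^\top\diag(y)U$ and $\Gamma^*(X)_i:=U_i^\top XU_i$. Then
\begin{itemize}
\item $\|\Gamma(y)\|_F\le\|y\|_2$ and $\|\Gamma(\Pi^\perp y)\|_F\le\sqrt\tau\|y\|_2$;
\item $\|\Gamma^*(X)\|_2\le\|X\|_F$ and $\|\Pi^\perp\Gamma^*(X)\|_2\le\sqrt\tau\|X\|_F$;
\item $\|\Gamma(y)\|\le\|y\|_\infty$ and $|\Gamma^*(X)_i|\le\sigma^0_i\|X\|$.
\end{itemize}
\end{fact}
\begin{proof}
We have
\begin{align*}
\|\Gamma(y)\|_F^2=\sum_{i,j}y_i\overline{y_j}\langle U_i,U_j\rangle^2\le\sum_{i,j}\frac{|y_i|^2+|y_j|^2}{2}\langle U_i,U_j\rangle^2=\sum_i\sigma_i^0|y_i|^2,
\end{align*}
where the last step uses $U^\top U=I$. This gives the first item. The second follows by duality, since $\langle y,\Gamma^*(X)\rangle=\tr[\Gamma(y)X]$. The third follows from $\|U\|=1$ and $\|U_i\|_2^2=\sigma_i^0$.
\end{proof}

\section{Gradient Computation}\label{sec:gradient}

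We bound function values on a complex domain and obtain the bounds on derivatives from Fact~\ref{fac:cauchy}.

\begin{definition}
For admissible $u$, define
\begin{align*}
v_i:=(1+u_i)^{-2}-1,\qquad V:=\Gamma(v),\qquad K:=(I+V)^{-1},\qquad \Delta:=(1+v)\circ\Gamma^*(K)-\sigma^0 .
\end{align*}
The same quantities evaluated at $\Pi u$ are denoted by $v'=\Pi v$, $V'$, $K'$ and $\Delta'$.
\end{definition}

For $x\in\cD$ we have $\sigma(x)=\sigma^0+\Delta$. The next lemma shows that this formula extends $\sigma$ holomorphically to a neighborhood of $\cD_{1/4}$. We extend $L_b$ and $L_c$ by reading squared norms as $\langle\cdot,\cdot\rangle$.

\begin{lemma}\label{lem:basic}
If $u$ is admissible, then we have
\begin{itemize}
\item Part 1. $|v_i|\lesssim|u_i|$, $|v_i+2u_i|\lesssim|u_i|^2$, and $K$ exists with $\|K\|\le5\kappa^2$.
\item Part 2. $\|V\|_F\lesssim\|u\|_2$ and $\|\Delta\|_2\lesssim\|u\|_2$.
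\item Part 3. Each of $\|V-V'\|_F$, $\|K-K'\|_F$, $\|\Delta-\Delta'\|_2$ and $\|\Pi^\perp\Delta'\|_2$ is $\lesssim\sqrt\tau$.
\end{itemize}
\end{lemma}
\begin{proof}
{\bf Proof of Part 1.}
Write $1+u_i=\alpha(1+\zeta)$ with real $\alpha\in[1/\kappa,1+\kappa]$ and $|\zeta|\le1/4$. Then $|1+u_i|\ge3/(4\kappa)$. The first two bounds follow from
\begin{align*}
v_i=-\frac{u_i(2+u_i)}{(1+u_i)^2},\qquad v_i+2u_i=\frac{u_i^2(3+2u_i)}{(1+u_i)^2}.
\end{align*}
Since $|\arg(1+\zeta)|\le\arcsin(1/4)<\pi/12$ and $\kappa\ge2$, we have
\begin{align*}
\mathrm{Re}(1+v_i)\ge\cos(\pi/6)\cdot\frac{16}{25(1+\kappa)^2}\ge\frac1{5\kappa^2}.
\end{align*}
So the Hermitian part of $I+V=\Gamma(1+v)$ is at least $I/(5\kappa^2)$, which bounds $\|K\|$.

{\bf Proof of Part 2.}
Since $K=I-VK$, we have
\begin{align}\label{eq:delta}
\Delta=v\circ\sigma^0-(1+v)\circ\Gamma^*(VK).
\end{align}
Both bounds now follow from Part 1 and Fact~\ref{fac:gamma}.

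{\bf Proof of Part 3.}
Apply Fact~\ref{fac:gamma} and Parts 1 and 2 to the identities
\begin{align*}
V-V'&=\Gamma(\Pi^\perp v), & \Delta-\Delta'&=(\Pi^\perp v)\circ\Gamma^*(K)+(1+v')\circ\Gamma^*(K-K'),\\
K-K'&=K(V'-V)K', & \Pi^\perp\Delta'&=-\Pi^\perp\Gamma^*(V'K').
\end{align*}
For the first term of $\Delta-\Delta'$, use $|\Gamma^*(K)_i|\le\tau\|K\|$ for $i\notin\cH$.
\end{proof}

\begin{lemma}\label{lem:expand}
For $y\in\R^n$, define $\ell_y:=2\Gamma^*(\Gamma(y))-2y\circ\sigma^0$ and $\Psi_y(u):=\langle y,\Delta\rangle-\langle\ell_y,u\rangle$. If $u$ is admissible, then
\begin{align*}
|(\ell_y)_i|\le4\|y\|_\infty\sigma_i^0,\qquad |\Psi_y(u)|\lesssim\|y\|_\infty\|u\|_2^2,\qquad|\Psi_y(u)-\Psi_y(\Pi u)|\lesssim\sqrt\tau\|y\|_\infty .
\end{align*}
\end{lemma}
\begin{proof}
The first bound follows from the last item of Fact~\ref{fac:gamma}. Next,
\begin{align*}
\langle y,\Delta\rangle
&=\langle y\circ\sigma^0,v\rangle-\tr[(\Gamma(y)+\Gamma(y\circ v))VK]\\
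&=-0.5\langle\ell_y,v\rangle+\tr[(\Gamma(y)V-\Gamma(y\circ v))VK],
\end{align*}
where the first step uses Eq.~\eqref{eq:delta}, and the second uses $VK=V-V^2K$ and $\tr[\Gamma(y)V]=\langle\Gamma^*(\Gamma(y)),v\rangle$. Hence
\begin{align*}
\Psi_y(u)=-0.5\langle\ell_y,v+2u\rangle+\tr[(\Gamma(y)V-\Gamma(y\circ v))\cdot VK].
\end{align*}
By linearity, assume $\|y\|_\infty=1$. By Lemma~\ref{lem:basic}, the first term is $\lesssim\|u\|_2^2$. Replacing $u$ by $\Pi u$ removes its summands outside $\cH$, which total $\lesssim\tau$.

Each of the two factors inside the trace has Frobenius norm $\lesssim\|u\|_2$. When $u$ is replaced by $\Pi u$, each changes by $\lesssim\sqrt\tau$ in that norm. This uses Part 3 of Lemma~\ref{lem:basic}, the identity $VK=I-K$, and $\|\Gamma(y\circ\Pi^\perp v)\|_F\lesssim\sqrt\tau$. The Cauchy--Schwarz inequality gives both claims.
\end{proof}

\begin{lemma}\label{lem:gradient}
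We have
\begin{itemize}
\item Part 1. $g(x_0)=B^\top\ell_p$, and $\|g(x)-g(x_0)\|_2\lesssim\|B\|$ for $x\in\cD_{1/8}$.
\item Part 2. $|\langle\nabla L_c(x),h\rangle|\lesssim\Theta\|Bh\|_2$ and $|h^\top\nabla^2L_c(x)h|\lesssim\Theta\|Bh\|_2^2$ for $x\in\cD$ and all $h$.
\item Part 3. The matrix $Q$ and, at any point of the domain, the vectors $\sigma(x)$, $g(x)$ and $\nabla L(x)$ can be computed in time $O(\TA)$.
\end{itemize}
\end{lemma}
\begin{proof}
{\bf Proof of Part 1.}
On $\cD_{1/4}$,
\begin{align*}
L_b(x)-L_b(x_0)-\langle\ell_p,u\rangle=\Psi_p(u)+0.5\langle\Delta,\Delta\rangle .
\end{align*}
By Lemmas~\ref{lem:basic} and \ref{lem:expand}, the right side has modulus $\lesssim\|u\|_2^2\lesssim1$. This identifies $g(x_0)$, and Part 1 of Fact~\ref{fac:cauchy} gives the bound.

{\bf Proof of Part 2.}
On $\cD_{1/8}$,
\begin{align*}
L_c(x)-L_c(x_0)=\langle g(x)-g(x_0),\ g(x_0)-c+0.5(g(x)-g(x_0))\rangle ,
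\end{align*}
which has modulus $\lesssim\Theta$ by Part 1. Apply Part 2 of Fact~\ref{fac:cauchy}.

{\bf Proof of Part 3.}
A matrix $A^\top\diag(y)A$ can be formed in time $O(\TA)$, either row by row or by one matrix product. The same holds for the diagonal of $AXA^\top$. Together with one inversion, this gives a program of length $O(\TA)$ for $\sigma$ and $L_b$. Fact~\ref{fac:ad} yields such a program for $g$, and hence for $L$. A second application yields one for $\nabla L$.
\end{proof}

\section{Hessian Computation}\label{sec:hessian}

We never form the Hessian of $L$. We form the Hessian of a model in which only the rows of $\cH$ depend on $x$.

\begin{definition}[Model]\label{def:model}
Let $N_1:=\sum_{i\notin\cH}B_iB_i^\top$ and $N_2:=\sum_{i\notin\cH}t_iB_iB_i^\top$. Define
\begin{align*}
\mathsf K&:=\Big(N_1+\sum_{i\in\cH}(1+v_i)B_iB_i^\top\Big)^{-1},\\
F(x)&:=0.5\sum_{i\in\cH}\big((1+v_i)B_i^\top\mathsf KB_i-t_i\big)^2-\tr[\mathsf KN_2],\\
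\wt g(x)&:=\nabla F(x)-\nabla F(x_0)+g(x_0),\\
\wt L(x)&:=0.5\|\wt g(x)-c\|_2^2+0.5\,x^\top Qx .
\end{align*}
\end{definition}

Note that $\mathsf K=(B^\top B)^{-1/2}K'(B^\top B)^{-1/2}$. It is positive definite for $x\in\cD$.

\begin{lemma}\label{lem:cost}
Let $m\ge\max\{|\cH|,d\}$. Given $N_1$, $N_2$, $Q$, $g(x_0)$ and the rows of $B$ in $\cH$, we have
\begin{itemize}
\item Part 1. For $x\in\cD$, $\nabla\wt L(x)$ can be computed in time $O(md^{\omega-1})$.
\item Part 2. $\nabla^2\wt L(x_0)$ can be computed in time $O(m^\omega)$.
\end{itemize}
\end{lemma}
\begin{proof}
{\bf Proof of Part 1.}
Splitting $\cH$ into blocks of $d$ rows gives a program of length $O(md^{\omega-1})$ for $F$. Apply Fact~\ref{fac:ad} twice.

{\bf Proof of Part 2.}
In this proof, $v$ is restricted to $\cH$, and $B_\cH$ consists of the rows in $\cH$. Put
\begin{align*}
P&:=B_\cH\mathsf KB_\cH^\top, & \rho_i&:=(1+v_i)P_{ii}-t_i,\\
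\wh P&:=B_\cH\mathsf KN_2\mathsf KB_\cH^\top, & J&:=I\circ P-\diag(1+v)(P\circ P).
\end{align*}
From $\partial\mathsf K/\partial v_j=-\mathsf KB_jB_j^\top\mathsf K$ we get
\begin{align*}
\frac{\partial P_{ii'}}{\partial v_j}=-P_{ij}P_{ji'},\qquad\frac{\partial\wh P_{ii}}{\partial v_j}=-2P_{ij}\wh P_{ij},\qquad\frac{\partial\rho_i}{\partial v_j}=J_{ij}.
\end{align*}
Therefore $\partial F/\partial v_j=(J^\top\rho)_j+\wh P_{jj}$, and
\begin{align*}
\nabla_v^2F=J^\top J-\diag(\rho)(P\circ P)-(P\circ P)\diag(\rho)+2P\circ\big(P\diag(\rho\circ(1+v))P-\wh P\big).
\end{align*}
With $\dot v_i:=-2(1+u_i)^{-3}$ and $\ddot v_i:=6(1+u_i)^{-4}$, the chain rule gives
\begin{align*}
\nabla^2F(x)=B_\cH^\top\big(\diag(\dot v)\,\nabla_v^2F\,\diag(\dot v)+\diag(\ddot v\circ\nabla_vF)\big)B_\cH .
\end{align*}
These formulas are a program of length $O(m^\omega)$ for $\nabla^2F(x)$. Finally,
\begin{align*}
\nabla^2\wt L(x_0)=(\nabla^2F(x_0))^2+\frac{\mathrm d}{\mathrm d\zeta}\nabla^2F\big(x_0+\zeta(g(x_0)-c)\big)\Big|_{\zeta=0}+Q ,
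\end{align*}
and Fact~\ref{fac:ad} computes the middle term.
\end{proof}

\section{Hessian of the Model is Accurate}\label{sec:accurate}

The key point is that $L_b-F$ is affine up to an error that depends on neither $n$ nor $d$.

\begin{lemma}\label{lem:affine}
There are $\alpha\in\R$ and $\ell\in\R^n$ with $\|\ell\|_2\le12\sqrt{d\tau}$ such that, on $\cD_{1/4}$,
\begin{align*}
|L_b(x)-F(x)-\alpha-\langle\ell,u\rangle|\lesssim\sqrt\tau .
\end{align*}
\end{lemma}
\begin{proof}
We have $(1+v_i')B_i^\top\mathsf KB_i=\sigma_i^0+\Delta_i'$ for all $i$. In particular $\tr[\mathsf KN_2]=\sum_{i\notin\cH}t_i(\sigma_i^0+\Delta_i')$, and so
\begin{align*}
F(x)=0.5\langle p+\Delta',p+\Delta'\rangle-0.5\sum_{i\notin\cH}\big((\sigma_i^0+\Delta_i')^2+t_i^2\big).
\end{align*}
Put $y:=\Pi^\perp\sigma^0$, so that $\|y\|_\infty\le\tau$. Let $\alpha:=0.5\|y\|_2^2+0.5\|\Pi^\perp t\|_2^2$ and $\ell:=\Pi^\perp\ell_p+\Pi\ell_y$. Subtracting from $L_b(x)=0.5\langle p+\Delta,p+\Delta\rangle$ gives
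\begin{align*}
L_b(x)-F(x)-\alpha-\langle\ell,u\rangle
={}&\big(\Psi_p(u)-\Psi_p(\Pi u)\big)+\Psi_y(\Pi u)\\
&+0.5\langle\Delta-\Delta',\Delta+\Delta'\rangle+0.5\langle\Pi^\perp\Delta',\Pi^\perp\Delta'\rangle .
\end{align*}
The first two terms are $\lesssim\sqrt\tau$ by Lemma~\ref{lem:expand}, and the last two by Lemma~\ref{lem:basic}. Lemma~\ref{lem:expand} also gives $\|\Pi^\perp\ell_p\|_2\le8\|y\|_2\le8\sqrt{d\tau}$ and $\|\ell_y\|_2\le4\tau\sqrt d$.
\end{proof}

\begin{lemma}\label{lem:transfer}
Let $\eta\le1$. Let $\wt g$ be any real rational map with $\|\wt g-g\|_2\lesssim\eta\|B\|$ on $\cD_{1/8}$. Form $\wt L$ from $\wt g$ as in Definition~\ref{def:model}, and put $E:=L-\wt L$. Then, for $x\in\cD$ and all $h$,
\begin{align*}
|\langle\nabla E(x),h\rangle|\lesssim\eta\Theta\|Bh\|_2,\qquad|h^\top\nabla^2E(x)h|\lesssim\eta\Theta\|Bh\|_2^2 .
\end{align*}
The map $\wt g$ of Definition~\ref{def:model} satisfies the hypothesis with $\eta=\sqrt\tau$.
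\end{lemma}
\begin{proof}
We have $E=\langle g-\wt g,\ g-c-0.5(g-\wt g)\rangle$. By Part 1 of Lemma~\ref{lem:gradient}, $|E|\lesssim\eta\Theta$ on $\cD_{1/8}$. Part 2 of Fact~\ref{fac:cauchy} gives both bounds.

For the last claim, Lemma~\ref{lem:affine} and Part 1 of Fact~\ref{fac:cauchy} give
\begin{align}\label{eq:gdiff}
\|g(x)-\nabla F(x)-B^\top\ell\|_2\lesssim\sqrt\tau\|B\|\qquad\text{for }x\in\cD_{1/8}.
\end{align}
The vector $g(x)-\wt g(x)$ is the difference between the vectors inside this norm at $x$ and at $x_0$.
\end{proof}

Sampling gives a model that needs no exact computation of scores. We use it only in Theorem~\ref{thm:sampled}.

\begin{lemma}\label{lem:sampled}
Let $\eta\le1/(10\kappa^2)$. In time $(\nnz(A)+\eta^{-2}d^{\omega+2})\poly(\log(n/\delta))$ one can find $\cH$, $\wh N_1$ and $\wh N_2$ such that, with probability $1-\delta$, we have $|\cH|\le2d^2/\eta^2$ and
\begin{align*}
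\|\nabla\wh F-g\|_2\lesssim\eta\|B\|\quad\text{on }\cD_{1/8}.
\end{align*}
Here $\wh F$ is $F$ with $\wh N_1,\wh N_2$ in place of $N_1,N_2$.
\end{lemma}
\begin{proof}
Put $\tau:=\eta^2/d$ and $\zeta:=\eta/d$. Obtain $\wh\sigma$ from Fact~\ref{fac:sample}, and let $\cH:=\{i:\wh\sigma_i>\tau\}$. Then $|\cH|\le2d/\tau$. Sample row $i$ with probability $\pi_i:=\wh\sigma_i/\sum_j\wh\sigma_j\ge\sigma_i^0/(2d)$.

If $\|y\|_\infty\le1$, then $X:=y_iU_iU_i^\top/\pi_i$ has mean $\Gamma(y)$, and $\|X\|$ and $\|\mathbb{E}X^2\|$ are at most $2d$. Let $\wh N_1$ and $\wh N_2$ be the means of $y_iB_iB_i^\top/\pi_i$ over $O(d\zeta^{-2}\log(d/\delta))$ samples, for $y=\Pi^\perp\mathbf 1$ and $y=\Pi^\perp t$. Processing the samples in blocks of $d$ meets the time bound.

Change basis so that $B$ becomes $U$. By Part 3 of Fact~\ref{fac:sample}, both estimates then have spectral error at most $\zeta$. Since $\zeta\|K'\|\le1/2$, the perturbed inverse exists on $\cD_{1/4}$, is positive definite on $\cD$, and differs from $K'$ by $\lesssim\zeta$ in spectral norm. So the $i$-th square in $F$ changes by $\lesssim\zeta\sigma_i^0$, and the trace changes by $\lesssim d\zeta$. Thus $|\wh F-F|\lesssim\eta$ on $\cD_{1/4}$.

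Fact~\ref{fac:cauchy} gives $\|\nabla\wh F-\nabla F\|_2\lesssim\eta\|B\|$ on $\cD_{1/8}$. Combine this with Eq.~\eqref{eq:gdiff} and $\|\ell\|_2\le12\eta$.
\end{proof}

\section{Hessian is Positive Definite}\label{sec:pd}

One condition covers both a warm start and a start at the origin. The algorithm does not need to know the matrix $G$ in it.

\begin{definition}[Good point]\label{def:good}
Let $\nabla L(x^*)=0$, $G\succ0$ and $\kappa\ge2$. Put $\cE:=\{x:\|x-x^*\|_G\le\|x_0-x^*\|_G\}$. The point $x_0$ is $(G,\kappa)$-good for $x^*$ if, in the notation of Definition~\ref{def:base},
\begin{itemize}
\item[(i)] $\cE\subseteq\cD$;
\item[(ii)] $\nabla^2L(x^*)\succeq G$, and $-0.1G\preceq\nabla^2L(x)-\nabla^2L(x^*)\preceq0.1G$ for $x\in\cE$;
\item[(iii)] $\Theta B^\top B\preceq\kappa G$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:warm}
A warm start with condition parameter at most $\kappa$ is $(lI,\kappa)$-good.
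\end{lemma}
\begin{proof}
Here $\cE$ is the ball of Definition~\ref{def:warm}. Item (ii) follows from $Mr_0\le0.1l$, and (iii) from $\|B\|\le R$. For $x\in\cE$ we have $\|u\|_2\le2Rr_0$. No entry of $Ax-b$ vanishes on the ball, so $1+u_i>0$. Finally,
\begin{align*}
\frac1{1+u_i}=\frac{(Ax_0-b)_i}{(Ax-b)_i}=1+(A_x(x_0-x))_i\le1+2Rr_0\le\kappa ,
\end{align*}
which proves (i).
\end{proof}

\begin{lemma}\label{lem:origin}
There is an absolute constant $C_0$ for which the following holds.
\begin{itemize}
\item Part 1. If $\nabla L(x^*)=0$ and $Q\succeq C_0\Theta(x^*)A_{x^*}^\top A_{x^*}$, then the origin is $(0.96Q,2)$-good for $x^*$.
\item Part 2. Suppose that $b$ has no zero entry and
\begin{align}\label{eq:strong}
Q\succeq16C_0(\|A_0\|+\|g(0)-c\|_2)^2A_0^\top A_0 .
\end{align}
Then $L$ has a global minimizer, and every global minimizer satisfies the hypothesis of Part 1.
\end{itemize}
\end{lemma}

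Since $Q=A_0^\top\diag(w\circ b)^2A_0$, the condition on $w$ in Theorem~\ref{thm:main_informal} implies Eq.~\eqref{eq:strong}.

\begin{proof}
{\bf Proof of Part 1.}
Use Lemma~\ref{lem:gradient} with base point $x^*$ and $\kappa=2$. Its bounds then hold with an absolute constant $C_*\ge1$. Put $C_0:=25C_*$, $B_*:=A_{x^*}$, $\Theta_*:=\Theta(x^*)$ and $\lambda:=C_0\Theta_*$. We have
\begin{align*}
\|x^*\|_Q^2=-\langle\nabla L_c(x^*),x^*\rangle\le C_*\Theta_*\|B_*x^*\|_2\le0.04\sqrt\lambda\,\|x^*\|_Q ,
\end{align*}
where the first step is stationarity, the second is Lemma~\ref{lem:gradient}, and the third uses $Q\succeq\lambda B_*^\top B_*$. Hence every $x\in\cE$ satisfies
\begin{align*}
\|B_*(x-x^*)\|_2\le\|x^*\|_Q/\sqrt\lambda\le0.04 .
\end{align*}
So Lemma~\ref{lem:gradient} applies on all of $\cE$. It gives $0.96Q\preceq\nabla^2L(x)\preceq1.04Q$ there, which implies (ii).

Since $0\in\cE$, the origin is in the domain, and $\|A_0h\|_2\le2\|B_*h\|_2$ for all $h$. Thus $\|A_0x\|_2\le0.16$ on $\cE$, which gives (i). Also $\|g(0)-g(x^*)\|_2\le C_*\|B_*\|$, so $\Theta(0)\le6C_*\Theta_*$. Therefore $\Theta(0)A_0^\top A_0\preceq24C_*\Theta_*B_*^\top B_*\preceq0.96Q$, which gives (iii).

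{\bf Proof of Part 2.}
Let $q:=\|g(0)-c\|_2$. Every $x$ with $L(x)\le L(0)$ satisfies $\|x\|_Q\le q$ and $\|g(x)-c\|_2\le q$. On the compact set $\{\|x\|_Q\le q\}$ we have $\|A_0x\|_2\le1/2$. So this set lies in the domain, and $A_x^\top A_x\preceq4A_0^\top A_0$ on it. Hence a global minimizer exists. Any global minimizer $x^*$ is stationary because the domain is open, and it has $\Theta(x^*)\le4(\|A_0\|+q)^2$. The claim follows from Eq.~\eqref{eq:strong}.
\end{proof}

\section{Approximate Newton Method}\label{sec:newton}

We use one approximate Hessian for the whole run, and we allow an error in the gradient.

\begin{lemma}[One step]\label{lem:step}
Suppose that the following conditions hold.
\begin{itemize}
\item The point $x_0$ is $(G,\kappa)$-good for $x^*$, and $y\in\cE$.
\item The symmetric matrix $\wt H$ satisfies $-0.05G\preceq\wt H-\nabla^2L(x_0)\preceq0.05G$.
\end{itemize}
Then $\wt H\succ0$, and for every $\rho\in\R^d$ the point $y^+:=y-\wt H^{-1}(\nabla L(y)+\rho)$ satisfies
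\begin{align*}
\|y^+-x^*\|_G\le0.5\|y-x^*\|_G+2\|\rho\|_{G^{-1}} .
\end{align*}
\end{lemma}
\begin{proof}
Let $\overline H$ be the average of $\nabla^2L$ on the segment from $x^*$ to $y$. Then $\nabla L(y)=\overline H(y-x^*)$, so
\begin{align*}
y^+-x^*=\wt H^{-1}\big((\wt H-\overline H)(y-x^*)-\rho\big).
\end{align*}
Item (ii) of Definition~\ref{def:good} gives $\wt H\succeq0.85G$ and $\|G^{-1/2}(\wt H-\overline H)G^{-1/2}\|\le0.25$. Hence $\|y^+-x^*\|_G\le(0.25\|y-x^*\|_G+\|\rho\|_{G^{-1}})/0.85$.
\end{proof}

\section{Main Result}\label{sec:main}

In Algorithm~\ref{alg:main}, $C_1$ is a sufficiently large absolute constant. After the setup, only line~\ref{line:exact} reads the rows outside $\cH$.

\begin{algorithm}[!ht]
\caption{Inversion with a model on the rows of large score}\label{alg:main}
\begin{algorithmic}[1]
\Procedure{InvertGradient}{$A,b,t,c,w,x_0,\kappa,k,T$}
\State $\tau\gets\kappa^{-C_1}k^{-2}$ and $\cH\gets\{i:\sigma(x_0)_i>\tau\}$
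\State Form $N_1$, $N_2$, $Q$ and $g(x_0)$, which determine $\wt L$ \Comment{Definition~\ref{def:model}}
\State Form $\wt H\gets\nabla^2\wt L(x_0)$ and its inverse \Comment{Lemma~\ref{lem:cost}}
\For{$j=0,\dots,T-1$}
\State $\varrho\gets\nabla L(x_j)-\nabla\wt L(x_j)$ \label{line:exact}
\State $y\gets x_j$
\For{$\lceil\log_2(2k)\rceil$ steps}
\State $y\gets y-\wt H^{-1}(\nabla\wt L(y)+\varrho)$
\EndFor
\State $x_{j+1}\gets y$
\EndFor
\State \Return $x_T$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Main Result]\label{thm:main}
Let $x_0$ be $(G,\kappa)$-good for $x^*$, let $k\ge2$, and put $m:=\min\{n,\kappa^{C_1}k^2d\}$. Algorithm~\ref{alg:main} is deterministic and satisfies
\begin{align*}
\|x_T-x^*\|_G\le k^{-T}\|x_0-x^*\|_G .
\end{align*}
The setup costs $O(\TA+m^\omega)$, and each iteration costs $O(\TA+md^{\omega-1}\log k)$. Both are $O(\TA+\kappa^{3C_1}k^6d^\omega)$. In particular:
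\begin{itemize}
\item Part 1. From a warm start, and for $0<\epsilon<r_0$, we have $\|x_T-x^*\|_2\le\epsilon$ after $T=\lceil\log(r_0/\epsilon)/\log k\rceil$ iterations.
\item Part 2. If moreover $\kappa^{3C_1}d^\omega\le\TA^{1-\gamma}$ for a constant $\gamma>0$, then a suitable $k$ gives
\begin{align*}
T=O\Big(1+\frac{\log(r_0/\epsilon)}{\log n}\Big)\quad\text{iterations and total time}\quad O(T\cdot\TA).
\end{align*}
\item Part 3. Under the hypothesis of either part of Lemma~\ref{lem:origin}, the choice $x_0=0$ and $\kappa=2$ gives $\|x_T-x^*\|_Q\le k^{-T}\|x^*\|_Q$. Under Eq.~\eqref{eq:strong}, the global minimizer $x^*$ is unique and $\|x^*\|_Q\le\|g(0)-c\|_2$.
\end{itemize}
\end{theorem}
\begin{proof}
{\bf Proof of the Hessian approximation.}
Let $E:=L-\wt L$. By Lemma~\ref{lem:transfer} and items (i) and (iii) of Definition~\ref{def:good}, we have $|h^\top\nabla^2E(x)h|\lesssim\sqrt\tau\|h\|_G^2$ on $\cE$. For large $C_1$ this gives
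\begin{align}\label{eq:similar}
-\frac{G}{16k}\preceq\nabla^2E(x)\preceq\frac{G}{16k}\qquad\text{for }x\in\cE .
\end{align}
In particular, $\wt H$ satisfies the hypothesis of Lemma~\ref{lem:step}.

{\bf Proof of convergence.}
Suppose that $x_j\in\cE$, and put $r:=\|x_j-x^*\|_G$. Suppose that the current inner iterate has $\|y-x^*\|_G\le r$. The inner step uses the vector
\begin{align*}
\nabla\wt L(y)+\varrho=\nabla L(y)+\big(\nabla E(x_j)-\nabla E(y)\big).
\end{align*}
By Eq.~\eqref{eq:similar} and the convexity of $\cE$, the bracket has $G^{-1}$-norm at most $\|x_j-y\|_G/(16k)\le r/(8k)$. Lemma~\ref{lem:step} gives
\begin{align*}
\|y^+-x^*\|_G\le0.5\|y-x^*\|_G+r/(4k)\le r .
\end{align*}
So the hypothesis on $y$ persists. After $i$ steps the error is at most $(2^{-i}+1/(2k))r$. Hence $\|x_{j+1}-x^*\|_G\le r/k$ and $x_{j+1}\in\cE$.

{\bf Proof of the running time.}
The scores sum to $d$, so $|\cH|\le\min\{n,d/\tau\}=m$. Also $m\ge d$. The matrices $N_1$ and $N_2$ have the form $A^\top\diag(y)A$. The bounds follow from Part 3 of Lemma~\ref{lem:gradient} and from Lemma~\ref{lem:cost}.

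{\bf Proof of Parts 1 to 3.}
Part 1 follows from Lemma~\ref{lem:warm}. For Part 2, take $k=\max\{2,\TA^{\gamma/6}\}$ and use $\TA\ge n$. Part 3 follows from Lemma~\ref{lem:origin} and its proof. Under Eq.~\eqref{eq:strong}, the same sequence of iterates converges to every global minimizer, so there is only one.
\end{proof}

The sampled model replaces $\TA$ by $\nnz(A)$ for every matrix, at the price of an additive term that is polynomial in $1/\epsilon$.

\begin{theorem}\label{thm:sampled}
Let $x_0$ be a warm start, and let $\kappa$ be at least its condition parameter and at least $\|Q\|/l$. Let $0<\epsilon\le\min\{r_0,1\}$ and $\delta\in(0,0.1)$. With probability $1-\delta$, one can find $\wt x$ with $\|\wt x-x^*\|_2\le\epsilon$ in time
\begin{align*}
O\big((\nnz(A)+\kappa^{O(1)}\epsilon^{-2}d^{\omega+2})\cdot(\poly(\log(n/\delta))+\log(r_0/\epsilon))\big).
\end{align*}
\end{theorem}
\begin{proof}
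Apply Lemma~\ref{lem:sampled} with $\eta:=\epsilon\kappa^{-C}$, and form $\wt L$ from $\wt g:=\nabla\wh F$. Since $R\ge1$, both $\Theta\|B\|$ and $\Theta\|B\|^2$ are at most $\kappa l$. For a large absolute constant $C$, Lemma~\ref{lem:transfer} therefore gives $\|\nabla E\|_2\le\epsilon l/8$ and $\|\nabla^2E\|\le0.04l$ on $\cE$.

We do not form $Q$. By Part 2 of Fact~\ref{fac:sample} we find $\wt Q$ with $\|\wt Q-Q\|\le0.01\|Q\|/\kappa\le0.01l$. As in Part 1 of Lemma~\ref{lem:cost}, the gradient of $0.5\|\wt g-c\|_2^2$ costs $O(\eta^{-2}d^{\omega+1})$. Its Hessian at $x_0$ is obtained from $d$ directional derivatives. Let $\wt H$ be this Hessian plus $\wt Q$.

Iterate $y^+:=y-\wt H^{-1}\nabla\wt L(y)$ from $x_0$, computing $Qy$ in time $O(\nnz(A))$. Lemma~\ref{lem:step} with $G=lI$ gives $\|y^+-x^*\|_2\le0.5\|y-x^*\|_2+\epsilon/4$. The iterates stay in $\cE$ because $\epsilon\le r_0$, and $\lceil\log_2(2r_0/\epsilon)\rceil$ steps suffice.
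\end{proof}

\section{Lower Bound}\label{sec:lower}

In Section~\ref{sub:instances}, we build instances on which halving the error decides on which side of a function $\phi$ a given number lies. The third derivative of $\phi$ contains matrix multiplication. In Section~\ref{sub:rank}, we turn such a decision procedure into a bound on border rank. In this section $\omega$ is the true exponent.

\begin{definition}[Halving algorithm]\label{def:halving}
An algorithm of cost $S$ is a computation tree of depth $S$ with the operations $+,-,\times,\div,\sqrt{\cdot}$, sign tests and real constants. It may read random real numbers from a fixed distribution. Its input is an instance, a point $x_0$ and a number $\epsilon>0$. It is a halving algorithm if, with probability at least $2/3$, it outputs $\wt x$ with $\|\wt x-x^*\|_2\le\epsilon$ whenever
\begin{itemize}
\item $t=b$, $\|b\|_2\le1$, $\|c\|_2\le1$ and Eq.~\eqref{eq:strong} holds;
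\item $x_0$ is a warm start for the global minimizer $x^*$, with $\kappa\le3$ and $\epsilon<r_0\le2\epsilon$.
\end{itemize}
\end{definition}

This is the case of a single iteration in \cite[Theorem 9.1]{lsxy24}. Theorem~\ref{thm:main} with $k=2$ and $T=1$ gives a halving algorithm of cost $O(\TA)$.

\begin{theorem}\label{thm:lower}
Let $d=2d_0+1$ and $n=2n_0+4d_0$, where $d_0,n_0\ge1$. Every halving algorithm for $n\times d$ matrices has cost $\Omega(\brk(\langle d_0,n_0,d_0\rangle))$. Consequently:
\begin{itemize}
\item Part 1. For a constant $a\ge1$ and $n_0=\lceil d_0^a\rceil$, the cost is $\Omega(d^{\omega(1,a,1)})$.
\item Part 2. Let $\theta\ge2$. If halving algorithms of cost $(nd+d^\theta)n^{o(1)}$ exist for all sizes, then $\omega\le3\theta/(\theta+1)$. For $\theta=\omega$ this forces $\omega=2$. If $\omega=9/4$, as shown in \cite{o26a,o26b}, it forces $\theta\ge3$.
\end{itemize}
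\end{theorem}

\subsection{The Hard Instances}\label{sub:instances}

Let $z=(X,Y,Z)$ with $X,Y\in\R^{n_0\times d_0}$ and $Z\in\R^{d_0\times d_0}$. Let $\gamma\in\R$ and $D:=2d_0$. Define
\begin{align*}
V_0:=\begin{pmatrix}I&0\\-Z&I\end{pmatrix},\qquad V_1:=\begin{pmatrix}X&Y\end{pmatrix},\qquad
A:=-\frac1n\begin{pmatrix}\mathbf 1_D&V_0\\0&V_1\\\mathbf 1_D&-V_0\\0&-V_1\end{pmatrix}.
\end{align*}
Take $b=t=\frac1n\mathbf 1_n$, $c=\gamma e_1$, $w=\overline w\mathbf 1_n$ and $x_0=0$. Put
\begin{align*}
f(\xi):=L_b(\xi e_1),\qquad\phi(z):=f'(0),\qquad\psi(z):=f''(0).
\end{align*}
The matrix $A$ has rank $d$ for every $z$. So $\phi$ and $\psi$ are rational functions without real poles.

\begin{lemma}\label{lem:hard}
We have
\begin{itemize}
\item Part 1. $\brk(\nabla^3\phi(0))\ge\brk(\langle d_0,n_0,d_0\rangle)$.
\item Part 2. There are a closed ball $\cZ$ of positive radius and numbers $\overline w$ and $y_1\ne0$ with the following property. For $z\in\cZ$ and all small $\epsilon>0$, both instances $\gamma=\phi(z)\pm\epsilon y_1$ satisfy the promise of Definition~\ref{def:halving}. The first coordinate of every correct output has the corresponding sign $\pm$.
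\end{itemize}
\end{lemma}
\begin{proof}
{\bf Proof of Part 1.}
At $x=\xi e_1$, the first column of $A_x$ is orthogonal to the others. Row $i$ of either half therefore has score $(\pi_i+\lambda_i)/2$. Here $\pi_i=1/D$ for $i\le D$ and $\pi_i=0$ otherwise, and $\lambda$ is the score vector of $\binom{V_0/(1+\xi)}{V_1}$. This matrix has the same column space as $\binom{I}{W}$, where
\begin{align*}
W:=(1+\xi)V_1V_0^{-1}=(1+\xi)\begin{pmatrix}X+YZ&Y\end{pmatrix}.
\end{align*}
Write $O_4$ for a function that is analytic in $(\xi,z)$ and vanishes to order at least four in $(X,Y)$. For $i\le D$ we have $\lambda_i=((I+W^\top W)^{-1})_{ii}=1-\|We_i\|_2^2+O_4$. For $i>D$ we have $\lambda_i^2=O_4$. Since $t$ is a constant vector and the scores sum to $d$,
\begin{align*}
f(\xi)=\mathrm{const}+\frac14\sum_i(\pi_i+\lambda_i)^2=\mathrm{const}-\frac{D+1}{2D}\|W\|_F^2+O_4 .
\end{align*}
Differentiating in $\xi$ shows that both $\phi$ and $\psi$ have the form
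\begin{align}\label{eq:phi}
-\frac{D+1}{D}\big(\|X+YZ\|_F^2+\|Y\|_F^2\big)+O_4 .
\end{align}
Hence $\nabla^3\phi(0)$, evaluated on $(X,0,0)$, $(0,Y,0)$ and $(0,0,Z)$, equals $-\frac{2(D+1)}D\tr[X^\top YZ]$. Apply Fact~\ref{fac:border}.

{\bf Proof of Part 2.}
By Eq.~\eqref{eq:phi}, we can choose $\cZ$ so that on it $\psi<0$, $|\phi|\le1/2$ and $A$ has no zero row. Consider $z\in\cZ$ and $|\gamma-\phi(z)|\le1/2$. By compactness, on a fixed ball around $x=0$ we have $\|A_x\|\le R$ and $\nabla^2L$ is $M$-Lipschitz. The constants $R\ge1$ and $M$ do not depend on $z$, $\gamma$ or $\overline w$.

We have $Q=(\overline w/n)^2A_0^\top A_0$. Put $l:=0.5\min_{z\in\cZ}\lambda_{\min}(Q)$. Fix $\overline w$ so large that Eq.~\eqref{eq:strong} holds throughout and $R^3(R+1)/l\le1/2$. Lemma~\ref{lem:origin} gives $\nabla^2L(x^*)\succeq lI$. By Theorem~\ref{thm:main}, the global minimizer is unique and $\|x^*\|_Q\le\|g(0)-c\|_2$.

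Negating the coordinates $2,\dots,d$ of $x$ permutes the scores and the entries of $Ax$, and it fixes $c$. So $L_b$ and $L$ are invariant under this reflection. It follows that $g(0)=\phi(z)e_1$ and $x^*=\xi^*e_1$, where $|\xi^*|=O(|\gamma-\phi|)$. In particular, when $\gamma$ is close to $\phi(z)$, the origin is a warm start with $\kappa\le3$.

Stationarity reads $f''(\xi^*)(f'(\xi^*)-\gamma)+Q_{11}\xi^*=0$. Taylor expansion at $\xi=0$ gives
\begin{align*}
\xi^*=\mu(z)(\gamma-\phi)+O((\gamma-\phi)^2),\qquad\mu:=\frac{\psi}{\psi^2+Q_{11}}\ne0 .
\end{align*}
Shrink $\cZ$ and choose $y_1$ so that $\mu(z)y_1\in[1.2,1.8]$ on $\cZ$. For $\gamma=\phi(z)\pm\epsilon y_1$ and small $\epsilon$, we get $\pm\xi^*\in(\epsilon,2\epsilon)$. A point within $\epsilon$ of $\xi^*e_1$ then has a first coordinate of the same sign as $\xi^*$.
\end{proof}

The numbers $l$, $M$ and $R$ are constant on this family, so the algorithm may be assumed to know them. The weight $\overline w$ may be taken as large as we like.

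\subsection{From Halving to Border Rank}\label{sub:rank}

The next lemma is essentially due to \cite{s73,bs83}.

\begin{lemma}\label{lem:rank}
If a program of length $S$ computes a function $\varphi$ near $z_0$, then $\nabla^3\varphi(z_0)$ has rank $O(S)$.
\end{lemma}
\begin{proof}
By Fact~\ref{fac:ad}, a program of length $O(S)$ computes all partial derivatives $\partial_j\varphi$. Consider one of its operations, with arguments $\chi_1$ and $\chi_2$. By the chain rule, the Hessian of the result at $z_0$ is a linear combination of the Hessians of the arguments and the four matrices $\nabla\chi_i(z_0)\nabla\chi_{i'}(z_0)^\top$. Inputs and constants have zero Hessian. By induction, all slices $\nabla^2(\partial_j\varphi)(z_0)$ lie in the span of $O(S)$ matrices of rank at most one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take a halving algorithm of cost $S$. Run it on the instances of Lemma~\ref{lem:hard} with $\gamma=\phi(z)+\epsilon y$, where $y$ ranges over the closed interval $\mathcal I$ with endpoints $\pm y_1$.

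{\bf Fixing the randomness.}
Fix $z\in\cZ$, a random seed and a sign $\pm$. Consider the set of $\epsilon$ for which the run with $y=\pm y_1$ is defined and outputs a first coordinate of sign $\pm$. This set is semialgebraic, so its indicator has a limit as $\epsilon\to0^+$. By bounded convergence, the limit is $1$ with probability at least $2/3$. So both limits are $1$ with probability at least $1/3$.

By Fubini's theorem, there is a seed for which both limits are $1$ on a set of $z$ of positive measure. That set is semialgebraic, so it contains a closed ball of positive radius. Fix this seed, and replace $\cZ$ by this ball.

{\bf Finding a value that depends on $y$.}
We follow the tree for small $\epsilon$. Every value that we meet will be identically zero or have the form
\begin{align}\label{eq:puiseux}
\epsilon^{r/q}\,h(z,y,\epsilon^{1/q}),
\end{align}
where $r$ and $q\ge1$ are integers, $h$ is analytic near $\cZ\times\mathcal I\times\{0\}$, and the \emph{leading coefficient} $h(z,y,0)$ is not identically zero. Call a value \emph{flat} if it is identically zero, or if its leading coefficient does not depend on $y$ and has no zero on $\cZ$. Whenever a leading coefficient does not depend on $y$, we shrink $\cZ$ to make the value flat. In this way all inputs and constants are flat. For the input $\gamma$ this uses $\phi\not\equiv0$.

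Suppose that all values so far are flat. For small $\epsilon$, each has a constant sign on $\cZ\times\mathcal I$. So a test sends all these inputs along the same branch. A division by zero or a square root of a negative value cannot occur, since the runs with $y=\pm y_1$ are defined. Products, quotients and square roots of flat values are flat. A sum or difference is identically zero or has the form \eqref{eq:puiseux}: pass to a common $q$ and factor out the largest possible power of $\epsilon^{1/q}$.

If we reached a leaf with all values flat, the first output coordinate would have the same sign for $y=y_1$ and $y=-y_1$. This contradicts the choice of the seed. So we meet a first value whose leading coefficient depends on $y$. Let $h$ be as in \eqref{eq:puiseux} for this value. Replace the identically zero values before it by the constant $0$. For each fixed small $\epsilon$, we obtain a program of length $O(S)$ for a function $\chi_\epsilon(z,\gamma)$ with
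\begin{align*}
\chi_\epsilon(z,\phi(z)+\epsilon y)=\epsilon^{r/q}h(z,y,\epsilon^{1/q}),\qquad\partial_yh(z,y,0)\not\equiv0 .
\end{align*}

{\bf Approximating $\phi$ by level sets.}
Take an interior point $(z_0,y_0)$ of $\cZ\times\mathcal I$ with $\partial_yh(z_0,y_0,0)\ne0$. The possible points $z_0$ form a nonempty open set. By the implicit function theorem, the equation $h(z,y,s)=h(z_0,y_0,s)$ has a solution $y=\upsilon(z,s)$ that is analytic near $(z_0,0)$ and has $\upsilon(z_0,s)=y_0$. Put
\begin{align*}
\phi_\epsilon(z):=\phi(z)+\epsilon\,\upsilon(z,\epsilon^{1/q}).
\end{align*}
Then $\nabla^3\phi_\epsilon(z_0)\to\nabla^3\phi(z_0)$ as $\epsilon\to0^+$.

Fix a small $\epsilon$. The number $\beta:=\chi_\epsilon(z,\phi_\epsilon(z))$ does not depend on $z$, and $\alpha:=\partial_\gamma\chi_\epsilon(z_0,\phi_\epsilon(z_0))$ is nonzero. Define
\begin{align*}
\gamma_0(z):=\phi_\epsilon(z_0),\qquad\gamma_{j+1}(z):=\gamma_j(z)-\big(\chi_\epsilon(z,\gamma_j(z))-\beta\big)/\alpha .
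\end{align*}
By the mean value theorem, $\chi_\epsilon(z,\gamma_j)-\beta=(\alpha+O(\|z-z_0\|_2))(\gamma_j-\phi_\epsilon)$. By induction, $\gamma_j-\phi_\epsilon=O(\|z-z_0\|_2^{j+1})$. So $\gamma_3$ and $\phi_\epsilon$ have the same third derivative at $z_0$. A program of length $O(S)$ computes $\gamma_3$, so Lemma~\ref{lem:rank} shows that $\nabla^3\phi_\epsilon(z_0)$ has rank at most $CS$, where $C$ is an absolute constant. Letting $\epsilon\to0^+$ gives $\brk(\nabla^3\phi(z_0))\le CS$.

{\bf Moving to $z=0$.}
The polynomials that define border rank at most $CS$ vanish at $\nabla^3\phi(z)$ for all $z$ in an open set. Since $\phi$ is analytic on the whole real space, they vanish at $\nabla^3\phi(0)$ as well. Part 1 of Lemma~\ref{lem:hard} gives $\brk(\langle d_0,n_0,d_0\rangle)\le CS$.

{\bf Proof of Parts 1 and 2.}
Part 1 follows from Fact~\ref{fac:border}. For Part 2, take $a=\theta-1$. The assumed cost is then $d^{\theta+o(1)}$, so $\theta\ge\omega(1,\theta-1,1)\ge(\theta+1)\omega/3$.
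\end{proof}

\section{Conclusion}\label{sec:conclusion}

The rows of small leverage score can be frozen with little effect on the curvature of the gradient inversion loss. This gives a deterministic method which, on tall and well-conditioned inputs, gains a polynomial factor in accuracy for the price of one score computation. With a strong regularizer it needs no warm start. On dense inputs with bounded $\kappa$, the exponent of its iteration cost is optimal, because halving the error is as hard as a rectangular matrix product.

Two questions remain open. The first is whether the term $\kappa^{O(1)}d^\omega$ can be avoided for badly conditioned tall inputs. The second is how weak the regularizer can be while the global minimizer can still be found without a warm start.

\begin{thebibliography}{CLM{\etalchar{+}}15}

\bibitem[BCS97]{bcs97}
P.~B\"urgisser, M.~Clausen, and M.~A. Shokrollahi.
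\emph{Algebraic Complexity Theory}. Springer, 1997.

\bibitem[Bin80]{b80}
D.~Bini.
Relations between exact and approximate bilinear algorithms. Applications.
\emph{Calcolo}, 17:87--97, 1980.

\bibitem[BS83]{bs83}
W.~Baur and V.~Strassen.
The complexity of partial derivatives.
\emph{Theoretical Computer Science}, 22:317--330, 1983.

\bibitem[B\"ur04]{b04}
P.~B\"urgisser.
The complexity of factors of multivariate polynomials.
\emph{Foundations of Computational Mathematics}, 4(4):369--396, 2004. arXiv:1812.06828.

\bibitem[CLM+15]{clm15}
M.~B. Cohen, Y.~T. Lee, C.~Musco, C.~Musco, R.~Peng, and A.~Sidford.
Uniform sampling for matrix approximation. In \emph{ITCS}, 2015.

\bibitem[CW13]{cw13}
K.~L. Clarkson and D.~P. Woodruff.
Low rank approximation and regression in input sparsity time. In \emph{STOC}, 2013.

\bibitem[Der22]{d22}
M.~Derezi\'nski.
Stochastic variance-reduced Newton: Accelerating finite-sum minimization with large batches. arXiv:2206.02702, 2022.

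\bibitem[GSZ26]{gsz26}
S.~Gribling, A.~Sidford, and C.~Zhang.
Computing Lewis weights to high precision using local relative smoothness. arXiv:2606.29186, 2026.

\bibitem[LR83]{lr83}
G.~Lotti and F.~Romani.
On the asymptotic complexity of rectangular matrix multiplication.
\emph{Theoretical Computer Science}, 23:171--185, 1983.

\bibitem[LSW15]{lsw15}
Y.~T. Lee, A.~Sidford, and S.~C. Wong.
A faster cutting plane method and its implications for combinatorial and convex optimization. In \emph{FOCS}, 2015.

\bibitem[LSW+24]{lsw24}
Z.~Li, Z.~Song, W.~Wang, J.~Yin, and Z.~Yu.
How to inverting the leverage score distribution? arXiv:2404.13785, 2024.

\bibitem[LSXY24]{lsxy24}
C.~Li, Z.~Song, Z.~Xu, and J.~Yin.
Inverting the leverage score gradient: An efficient approximate Newton method. arXiv:2408.11267, 2024.

\bibitem[MNS+18]{mns18}
C.~Musco, P.~Netrapalli, A.~Sidford, S.~Ubaru, and D.~P. Woodruff.
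Spectrum approximation beyond fast matrix multiplication: Algorithms and hardness. In \emph{ITCS}, 2018.

\bibitem[Ope26a]{o26a}
OpenAI.
An upper bound of 9/4 for the matrix multiplication exponent. OpenAI Math Release preprint, October 2, 2026.

\bibitem[Ope26b]{o26b}
OpenAI.
The matrix multiplication exponent is nine fourths. OpenAI Math Release preprint, November 24, 2026.

\bibitem[PKB14]{pkb14}
D.~Papailiopoulos, A.~Kyrillidis, and C.~Boutsidis.
Provable deterministic leverage score sampling. In \emph{KDD}, 2014.

\bibitem[SSZ14]{ssz14}
O.~Shamir, N.~Srebro, and T.~Zhang.
Communication-efficient distributed optimization using an approximate Newton-type method. In \emph{ICML}, 2014.

\bibitem[Ste78]{s78}
H.~J. Stetter.
The defect correction principle and discretization methods.
\emph{Numerische Mathematik}, 29:425--443, 1978.

\bibitem[Str69]{s69}
V.~Strassen.
Gaussian elimination is not optimal.
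\emph{Numerische Mathematik}, 13:354--356, 1969.

\bibitem[Str73]{s73}
V.~Strassen.
Vermeidung von Divisionen.
\emph{Journal f\"ur die reine und angewandte Mathematik}, 264:184--202, 1973.

\bibitem[Tro12]{t12}
J.~A. Tropp.
User-friendly tail bounds for sums of random matrices.
\emph{Foundations of Computational Mathematics}, 12:389--434, 2012.

\bibitem[Uzn26]{u26}
P.~Uzna\'nski.
Rectangular matrix multiplication from polynomial products. arXiv:2610.10494, 2026.

\bibitem[Vai96]{v96}
P.~M. Vaidya.
A new algorithm for minimizing convex functions over convex sets.
\emph{Mathematical Programming}, 73:291--341, 1996.

\bibitem[XYR+16]{xyr16}
P.~Xu, J.~Yang, F.~Roosta-Khorasani, C.~R\'e, and M.~W. Mahoney.
Sub-sampled Newton methods with non-uniform sampling. In \emph{NeurIPS}, 2016.

\end{thebibliography}

\end{document}
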